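\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spans}{span}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\WW}{\mathcal{W}}

\title{The worst case of the fully projected Jacobi--Davidson method
for the smallest eigenvalue of a Hermitian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JD-V method projects the Jacobi--Davidson (JD) correction equation
against several Ritz vectors, and JD-V($+\infty$) projects it against the
whole search subspace. The worst-case outer convergence of unrestarted
JD-V($+\infty$) to a simple smallest eigenvalue $\lambda_1$ is determined up
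to absolute constants, for exact solves and initial subspaces of any dimension
with eigenvalue error at most $(\lambda_2-\lambda_1)/2$. Let
$\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$ be large, and let the fixed
shift be $\lambda_1-\sigma(\lambda_2-\lambda_1)$ with $0\le\sigma\le\kappa$. The
worst-case number of outer iterations per digit is of order
$\kappa\ln(2+\sigma)/\sqrt{1+\sigma}$, so the most accurate shifts are the
worst ones. With Ritz values as shifts, every finite error history that
contracts by $1-1/L$ or better at each step and ends at zero is attained by a
matrix with $\kappa=\mathcal O(L)$. A two-dimensional initial subspace suffices
for this, as does a single initial vector with one inexact solve of
arbitrarily small relative residual. The slow examples carry over to
unrestarted JD-V with any positive selection thresholds, with $\kappa$ measured
within the eigenvalue cluster.
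\end{abstract}

\section{Introduction}\label{sec:1}
Let $A\in\mathbb{C}^{n\times n}$ be Hermitian, with orthonormal eigenvectors
$x_1,\dots,x_n$ and eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$.
We are concerned with the computation of $(\lambda_1,x_1)$, and write
\begin{equation}\label{kappa}
 \kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}.
\end{equation}
The results apply to the largest eigenvalue on replacing $A$ by $-A$.

The Jacobi--Davidson (JD) method \cite{SV} expands a search subspace by the
solution of a correction equation that is projected against the current Ritz
vector. With Ritz values as shifts and exact solves, it converges cubically.
Notay \cite{Notay} and Jia and Li \cite{JiaLi} study how accurately the
equation has to be solved. Genseberger and Sleijpen \cite{GS} consider
projecting it against the entire search subspace. More recently, Huang and Jia
\cite{HJ} for singular values, and Huang \cite{Huang} for Hermitian
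eigenvalues, project against the Ritz vectors that pass a clustering test and
a residual test. Huang calls this method JD-V and proves convergence bounds
for its inner MINRES iterations. Infinite thresholds in the two tests give
back the method of \cite{GS}, denoted by JD-V($+\infty$).

Much less is known about the outer iterations. If one starts from a single
vector and solves exactly, all these methods generate the same subspaces; see
Remark~\ref{rem:rank}. Yet in the experiments of \cite{Huang},
JD-V($+\infty$) takes two to five times as many outer iterations as JD, which
is attributed there to the size of a neglected term. To our knowledge, no
convergence rate has been proved for JD-V($+\infty$) outside the case in which
it coincides with JD. We therefore ask: \emph{how many outer iterations can
full projection cost, and does an accurate shift limit the damage?}

Our answer has three parts. All of them assume exact arithmetic, and the upper
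bounds assume that the initial Ritz value lies in the lower half of
$(\lambda_1,\lambda_2)$.
\begin{enumerate}
\item Whichever Ritz vectors are projected, an exact solve with a shift near
$\lambda_1$ guarantees, to leading order, the Chebyshev factor of two Lanczos
steps. This is sharp (Theorem~\ref{thm:one}).
\item For the fixed shift $\lambda_1-\sigma(\lambda_2-\lambda_1)$,
$0\le\sigma\le\kappa$, and large $\kappa$, unrestarted JD-V($+\infty$) with
exact solves needs in the worst case of the order of
$\kappa\ln(2+\sigma)/\sqrt{1+\sigma}$ outer iterations per digit
(Theorem~\ref{thm:shift}). The count falls from $\kappa$ to
$\sqrt\kappa\ln\kappa$ as the shift moves \emph{away} from $\lambda_1$, and
the logarithm cannot be removed.
\item With Ritz shifts, the one-step bound is, up to a constant, the only
restriction on a finite convergence curve of the same method, even for
two-dimensional initial subspaces (Theorem~\ref{thm:curve}). Consequently,
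one inexact solve of arbitrarily high accuracy can turn cubic convergence
into the rate of steepest descent, although all later solves are exact.
\end{enumerate}
In the slow examples, the order of $A$ grows with the number of iterations,
as it must for an unrestarted method.

The closest earlier result that we know is due to Knyazev and Lashuk
\cite{KL}. They show that the conjugate gradient method with full
orthogonalization can be as slow as steepest descent if a new preconditioner
is chosen adversarially at each step. Here there is no such freedom: one
matrix and one initial subspace determine every correction. Prescribing a
convergence history goes back at least to Scott \cite{Scott} for the Lanczos
method and to Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} for GMRES. The
point of Theorem~\ref{thm:curve} is that $\kappa$ has the smallest possible
order. The logarithm in Theorem~\ref{thm:shift} is that of triangular
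truncation \cite{KP}, which also enters Oswald's worst-case analysis of SOR
\cite{Oswald}.

Section~\ref{sec:2} describes the method and its linearization.
Section~\ref{sec:3} treats a single step and fixed shifts.
Section~\ref{sec:4} constructs matrices with prescribed convergence curves and
transfers the examples to JD-V. Section~\ref{sec:5} works out an example with
small constants, and section~\ref{sec:6} contains concluding remarks.

\section{The basic JD-V method and its linearization}\label{sec:2}
At the $k$th outer iteration, let $\theta_k$ be the smallest Ritz value of $A$
with respect to the search subspace $\XX_k$. Let $\tilde x_k$ be its unit Ritz
vector and $r_k=A\tilde x_k-\theta_k\tilde x_k\perp\XX_k$ its residual. Choose a
shift $\rho_k$ and a subspace $\ZZ_k$ with
$\tilde x_k\in\ZZ_k\subseteq\XX_k$, and denote by $Q_k$ the orthogonal projector
onto $\ZZ_k^\perp$. The method solves
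\begin{equation}\label{corr}
 Q_k(A-\rho_kI)t_k=-r_k\quad\mbox{with}\quad t_k\perp\ZZ_k
\end{equation}
and sets $\XX_{k+1}=\XX_k+\spans\{t_k\}$. Standard JD takes
$\ZZ_k=\spans\{\tilde x_k\}$, and JD-V($+\infty$) takes $\ZZ_k=\XX_k$. JD-V
\cite{Huang} adds to $\tilde x_k$ the vectors of those Ritz pairs $(\theta,x)$
that satisfy
\begin{equation}\label{select}
 |\theta-\rho_k|\le\max\{|\rho_k|,1\}\,\epsilon_1,\qquad
 \|Ax-\theta x\|\le\|A\|_1\,\epsilon_2 .
\end{equation}
We call $\rho_k=\theta_k$ the Ritz shift. Unless stated otherwise, there is no
restart and \eqref{corr} is solved exactly. If $r_k=0$, we put
$\theta_j=\theta_k$ for $j>k$.

For given $\ZZ_k$, the iteration is invariant under $A\mapsto aA+bI$, $a>0$,
with the shifts transformed accordingly. We call $A$ \emph{normalized} if
$\lambda_1=0$ and $\lambda_2=1$, so that $\lambda_n=\kappa$. For normalized $A$
and a unit vector $u\perp\tilde x_k$,
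\begin{equation}\label{basic}
 |x_1^*\tilde x_k|^2\ge1-\theta_k,\qquad u^*Au\ge1-\theta_k .
\end{equation}
The second inequality is Ky Fan's bound
$\theta_k+u^*Au\ge\lambda_1+\lambda_2$. It shows that \eqref{corr} is positive
definite when $\rho_k<1-\theta_k$. Since $A\succeq0$ and
$\|\tilde x_k+\omega u\|\ge1$, minimizing
$(\tilde x_k+\omega u)^*A(\tilde x_k+\omega u)$ over $\omega$ gives, for
$\theta_k<1$,
\begin{equation}\label{test}
 \theta_{k+1}\le\theta_k-\frac{|r_k^*u|^2}{u^*Au}
 \qquad\mbox{for all } 0\ne u\in\XX_{k+1},\ u\perp\tilde x_k .
\end{equation}

\begin{remark}\label{rem:rank}
The following equivalence is not new; cf.\ \cite{GS}. Suppose that
$\mathcal N=\XX_k+A\XX_k$ has dimension $\dim\XX_k+1$, that $r_k\ne0$, and that
\eqref{corr} is definite with $\rho_k$ not an eigenvalue. Then
$t_k\notin\XX_k$ and $(A-\rho_kI)t_k\in\mathcal N$, so
$\XX_{k+1}=(A-\rho_kI)^{-1}\mathcal N$ for every $\ZZ_k$. Moreover,
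$\XX_{k+1}+A\XX_{k+1}=\XX_{k+1}+\mathcal N$ exceeds $\XX_{k+1}$ by at most one
dimension. Thus exact JD-V started from one vector is exact JD.
\end{remark}

Our examples are built from a linear model of JD-V($+\infty$). Let $M$ be
Hermitian positive definite and $\sigma\ge0$, and let a subspace $\WW_0$ and a
vector $e_0\neq0$ satisfy $Me_0\perp\WW_0$. Define $e_k$, $\hat t_k$ and
$\WW_{k+1}=\WW_k+\spans\{\hat t_k\}$ by
\begin{equation}\label{model}
 e_k\in e_0+\WW_k,\quad Me_k\perp\WW_k;\qquad
 \hat t_k\perp\WW_k,\quad (M+\sigma I)\hat t_k+Me_k\in\WW_k .
\end{equation}
For $A=\diag\{0,M\}$, we identify the space on which $M$ acts with $x_1^\perp$.

\begin{lemma}\label{lem:lin}
Assume that $e_k\ne0$ for $k<N$. Apply JD-V($+\infty$) to $A=\diag\{0,M\}$ with
\[
 \XX_0=\spans\{y_\eta\}+\WW_0,\qquad y_\eta=x_1+\eta e_0,
\]
using the fixed shift $-\sigma$, or the Ritz shifts if $\sigma=0$. Then
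$\theta_k/\eta^2\to e_k^*Me_k$ as $\eta\to0^+$ for $k=0,\dots,N$. The same holds
if $M$ and $e_0$ are replaced by data that converge to them as $\eta\to0^+$.
\end{lemma}

\begin{proof}
Put $\WW_k^\eta=\XX_k\cap x_1^\perp$, so that
$\XX_k=\spans\{y_\eta\}+\WW_k^\eta$. We show by induction that
$\WW_k^\eta\to\WW_k$, which is trivial for $k=0$.

Since $y_\eta\in\XX_k$, we have $\theta_k=\mathcal O(\eta^2)$. For small $\eta$
we may therefore take $\tilde x_k$ to be a positive multiple of $x_1+\eta e$
with $e\in e_0+\WW_k^\eta$. The Galerkin condition gives
$(M-\theta_kI)e\perp\WW_k^\eta$, whence $e\to e_k$. It follows that
$\theta_k/\eta^2\to e_k^*Me_k$ and $r_k/\eta\to Me_k$.

The spaces $\XX_k^\perp$ converge to $x_1^\perp\cap\WW_k^\perp$, on which the
compression of $A+\sigma I$ is positive definite, and $\rho_k\to-\sigma$. Hence
$t_k/\eta\to\hat t_k$, which is nonzero for $k<N$. Finally,
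$\WW_{k+1}^\eta$ is spanned by $\WW_k^\eta$ and
$\eta^{-1}(t_k-(x_1^*t_k)y_\eta)$, and this vector also tends to $\hat t_k$.
Convergent perturbations of the data affect none of these limits.
\end{proof}

Throughout, $p_0,p_1,\dots$ denote coordinate vectors and $T_j$ the Chebyshev
polynomial of degree $j$.

\section{Convergence analysis on the outer iterations}\label{sec:3}
\subsection{A sharp bound for one step}
The first result holds for every selection rule. Its proof adapts the
classical analysis of two-level methods by the Kantorovich inequality
\cite{Axelsson}. That inequality states that
\[
 \frac{(v^*v)^2}{(v^*Kv)(v^*K^{-1}v)}\ge\frac{4\mu}{(1+\mu)^2}
\]
for $v\neq0$ and positive definite $K$ with condition number at most $\mu$.

\begin{theorem}\label{thm:one}
Let $A$ be normalized, $0<\theta_k<1$ and $\rho_k<1-\theta_k$. Let $\XX_{k+1}$
be any subspace containing $\ZZ_k$ and $t_k$. Then
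\begin{equation}\label{one}
 \theta_{k+1}\le\frac{\theta_k}{T_2^2\bigl(\frac{\chi+1}{\chi-1}\bigr)}
 \le\Bigl(1-\frac1\chi\Bigr)\theta_k,
 \qquad
 \chi=\frac{\kappa-\min\{\rho_k,0\}}{1-\theta_k-\max\{\rho_k,0\}} .
\end{equation}
For JD-V($+\infty$) and $\kappa>1$, the first factor is attained in the limit
$\theta_k\to0$, both for Ritz shifts and for every fixed shift
$-\sigma\in(1-\kappa,0]$.
\end{theorem}

\begin{proof}
We drop the index $k$ and put $\alpha=1-\theta$. Let $C$ be the compression of
$A$ to $\tilde x^\perp$. By \eqref{basic}, its spectrum lies in
$[\alpha,\kappa]$. Let $B$ and $S^{-1}$ be the compressions of $C$ and $C^{-1}$
to $\ZZ^\perp$. Then $S$ is a Schur complement of $C$, and
\[
 t^*St=\min\{(t+w)^*C(t+w):w\in\ZZ,\ w\perp\tilde x\}.
\]
Since $A$ is singular, $\theta=r^*C^{-1}r=r^*S^{-1}r$. Applying \eqref{test} to
the minimizer $t+w$, and using $r\perp w$, we get
\begin{equation}\label{drop}
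 \theta_{k+1}\le\theta-|r^*t|^2/(t^*St).
\end{equation}

From $S\preceq B$ and $(C-\alpha I)(\kappa I-C)\succeq0$ we obtain
\[
 B^{-1}\preceq S^{-1}\preceq\frac{(\alpha+\kappa)I-B}{\alpha\kappa}.
\]
Hence the eigenvalues of $K=(B-\rho I)^{1/2}S^{-1}(B-\rho I)^{1/2}$ lie between
\[
 \min\Bigl\{\frac{\alpha-\rho}{\alpha},\frac{\kappa-\rho}{\kappa}\Bigr\}
 \qquad\mbox{and}\qquad\frac{(\alpha+\kappa-\rho)^2}{4\alpha\kappa}.
\]
For either sign of $\rho$, the ratio of these bounds is
$\mu=(1+\chi)^2/(4\chi)$. With $v=(B-\rho I)^{-1/2}r$, we have $\theta=v^*Kv$,
$r^*t=-v^*v$ and $t^*St=v^*K^{-1}v$. The Kantorovich inequality turns
\eqref{drop} into $\theta_{k+1}\le\theta(\mu-1)^2/(\mu+1)^2$. This proves
\eqref{one}, because $(\mu+1)/(\mu-1)=T_2(\frac{\chi+1}{\chi-1})$ and
$4\mu/(1+\mu)^2\ge1/\mu\ge1/\chi$.

For sharpness, take $M=\diag\{1,\kappa,\kappa\}$ and a unit vector
$u\in\spans\{p_0,p_1\}$ with $u^*Mu=b:=(1+\kappa-\sigma)/2$. Put
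$\WW_0=\{u,p_2\}^\perp$ and $Me_0=\sqrt{b+\sigma}\,u+\sqrt{\kappa+\sigma}\,p_2$.
In the model \eqref{model}, the analogue of \eqref{drop} is an equality, with
$C=M$, $\alpha=1$ and $\rho=-\sigma$. In the basis $u,p_2$, the matrix $K$ is
diagonal with the two bounds above as entries, and $v=(1,1)^T$. So the
Kantorovich inequality is an equality too, and Lemma~\ref{lem:lin} applies.
\end{proof}

For Ritz shifts, $\chi=\kappa/(1-2\theta_k)$. As $\theta_k\to0$, the factor in
\eqref{one} becomes that of the classical bound for two Lanczos steps
\cite[Chapter 12]{Parlett}, which is $1-16/\kappa+\mathcal O(\kappa^{-2})$. The
Lanczos method accelerates over many steps. We next determine to what extent
JD-V($+\infty$) does.

\subsection{The worst case for a fixed shift}
For normalized $A$ and the shift $\rho_k\equiv-\sigma$, define
\begin{equation}\label{Lambda}
 s=1+\sigma,\qquad \Lambda=\frac{\kappa\,(1+\ln s)}{\sqrt s}.
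\end{equation}

\begin{theorem}\label{thm:shift}
Consider JD-V($+\infty$) with the fixed shift $-\sigma$, $0\le\sigma\le\kappa$.

\textup{(i)} For every normalized $A$ and every $\XX_0$ with $\theta_0\le1/2$,
\begin{equation}\label{upper}
 \theta_k\le2^{-\lfloor k/(60\Lambda)\rfloor}\,\theta_0,\qquad k\ge0 .
\end{equation}

\textup{(ii)} There is an absolute constant $\kappa_0$ such that, for all
$\kappa\ge\kappa_0$, $0\le\sigma\le\kappa$ and $N\ge1$, some normalized $A$ with
$\lambda_n=\kappa$ has initial subspaces with arbitrarily small $\theta_0>0$ and
\begin{equation}\label{lower}
 \theta_k\ge\frac12\Bigl(1-\frac{2^{18}}{\Lambda}\Bigr)^{2k}\theta_0,
 \qquad k=0,\dots,N .
\end{equation}
For $\sigma=0$, \eqref{lower} also holds with Ritz shifts.
\end{theorem}

\begin{proof}
(i) It suffices to show that the error is halved within $60\Lambda$ steps. Put
$\ell=\lceil\kappa/s\rceil$. Since $s\le2\kappa$, we have
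$\kappa/s\le\ell\le2\kappa/s$. Suppose that $\theta_N>\theta_0/2$ for some
$N=2^J\ell$ with an integer $J\ge0$. We claim that
\begin{equation}\label{claim}
 N\le3(J+3)\kappa/\sqrt s .
\end{equation}

Because of full projection, the vectors $v_k=t_k/\|t_k\|$, $0\le k<N$, are
orthonormal. Define
\[
 \mu_k=v_k^*Av_k,\qquad w_k=\mu_k+2\sigma,\qquad
 \Delta_k=\theta_k-\theta_{k+1},\qquad z_k=v_k^*(A+\sigma I)Q_kx_1 .
\]
By \eqref{basic}, $w_k\ge s/2$. By \eqref{corr} and \eqref{test},
\[
 \Delta_k\ge\|t_k\|^2(\mu_k+\sigma)^2/\mu_k\ge\|t_k\|^2w_k .
\]
On the other hand, \eqref{corr} and \eqref{basic} give
\[
 \|t_k\|^2|z_k|^2=|x_1^*r_k|^2=\theta_k^2|x_1^*\tilde x_k|^2\ge\theta_0^2/8 .
\]
As $\sum_{k<N}\Delta_k<\theta_0/2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{zlow}
 \sum_{k<N}\frac{|z_k|^2}{w_k}\ge\frac{\theta_0^2}{8}\sum_{k<N}\frac1{\Delta_k}
 \ge\frac{N^2\theta_0}{4}.
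\end{equation}

We bound this sum from above by a dyadic decomposition of Rademacher--Menshov
type, stopped at length $\ell$. Let $u=Q_0x_1$, so that $\|u\|^2\le\theta_0$ by
\eqref{basic}. For an index set $I$, let $P_I$ be the orthogonal projector onto
$\spans\{v_j:j\in I\}$. Then $Q_kx_1=Q_Nu+P_{[k,N)}u$. For $0\le i\le J$,
partition $[0,N)$ into consecutive intervals of length $2^i\ell$, and let
$D_i(k)$ be the one containing $k$. Put $I_0(k)=D_0(k)\cap[k,N)$. For $i\ge1$,
let $I_i(k)$ be the right half of $D_i(k)$ if $k$ is in its left half, and the
empty set otherwise. These sets partition $[k,N)$, so
\begin{equation}\label{split}
 z_k=\sigma v_k^*u+v_k^*AQ_Nu+\sum_{i=1}^Jv_k^*AP_{I_i(k)}u+v_k^*AP_{I_0(k)}u .
\end{equation}

Regarded as sequences in $k$, the first two terms have $2$-norm at most
$\kappa\|u\|$. So has each of the next $J$ terms, since an interval with halves
$D^-$ and $D^+$ contributes
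\[
 \sum_{k\in D^-}|v_k^*AP_{D^+}u|^2\le\kappa^2\|P_{D^+}u\|^2 .
\]
For the last term, the Cauchy--Schwarz inequality for the semidefinite form of
$A$ gives $|v_k^*AP_{I_0(k)}u|^2\le\mu_k\kappa\|P_{D_0(k)}u\|^2$. Since
$\mu_k\le w_k$, this term has weighted sum of squares at most
$\ell\kappa\|u\|^2$. The triangle inequality in \eqref{split}, combined with
\eqref{zlow}, now shows that
\[
 N/2\le(J+2)\kappa\sqrt{2/s}+\sqrt{\ell\kappa}\le(J+3)\kappa\sqrt{2/s},
\]
which implies \eqref{claim}.

Let $J$ be the least nonnegative integer for which $N=2^J\ell$ violates
\eqref{claim}. Then $\theta_N\le\theta_0/2$ and $J\ge1$. By minimality,
$N\le6(J+2)\kappa/\sqrt s$. Hence
$2^J\le6(J+2)\sqrt s\le16\cdot2^{J/2}\sqrt s$, that is, $J\le8+\log_2s$.
Therefore $N\le6(10+\log_2s)\kappa/\sqrt s\le60\Lambda$.

\medskip
(ii) We first construct a scalar function and then a matrix from it. Set
\[
 a=\frac\kappa{32},\quad b=\min\Bigl\{128s,\frac\kappa4\Bigr\},\quad
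 \epsilon=\frac{2^{18}}\Lambda,\quad q=1-\epsilon,\quad\omega=2s^{1/8}\epsilon .
\]
Since $s\le2\kappa$, we have $b\ge s/8$, and we can fix $\kappa_0$ so that
$\omega\le1$ and $b\ge128\sqrt s$ for all admissible $\kappa$ and $\sigma$. For
$|z|\le1$ define
\[
 \phi(z)=\int_0^\omega\frac{d\vartheta}{1-qe^{-\mathrm i\vartheta}z},
 \qquad g(z)=\sigma+b+a\phi(z).
\]
The function $2\operatorname{Re}\phi-\omega$ is the integral of a Poisson
kernel over an arc, so
\begin{equation}\label{poisson}
 0\le2\operatorname{Re}\phi(z)-\omega\le2\pi .
\end{equation}
In particular, $|g|\ge a|\phi|$.

Integration gives $e^{\mathrm i\phi(z)}-1=(e^{\mathrm i\omega}-1)/(1-qz)$. Since
$|e^{\mathrm i\phi}-1|\le e^{|\phi|}-1$ and $|e^{\mathrm i\omega}-1|\ge0.9\omega$,
we have $|\phi(z)|\ge\ln(1+0.9\omega/|1-qz|)$. The function
$x\ln(1+0.9\omega/x)$ is increasing and $|1-qz|\ge\epsilon$. Therefore
\[
 |(1-qz)g(z)|\ge m_-:=a\epsilon\ln(1+1.8s^{1/8})
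 \ge\max\{a\epsilon,\,2^{10}\sqrt s\},
\]
where we used $\ln(1+1.8s^{1/8})\ge\max\{1,(1+\ln s)/8\}$. In the other
direction, $|1-qz|\le(1+\vartheta/\epsilon)|e^{\mathrm i\vartheta}-qz|$ gives
\[
 |(1-qz)g(z)|\le2(\sigma+b)+a\Bigl(\omega+\frac{\omega^2}{2\epsilon}\Bigr)
 \le m_+:=18b+4a\epsilon s^{1/4}.
\]
From $128\sqrt s\le b\le128s$ we deduce
\[
 \frac{m_+}{m_-}\le\frac{18b}{2^{10}\sqrt s}+4s^{1/4}
 \le(0.2+0.36)\sqrt b\le\sqrt{b/2}.
\]
Thus $h(z)=\sqrt2\,(1-qz)g(z)/m_-$ satisfies $2\le|h|^2\le b$ on the closed
unit disk.

Let $G$ and $H$ be the $d\times d$ lower triangular Toeplitz matrices of the
Taylor coefficients of $g$ and $h$, with $d>N$. Put
\[
 F=G+G^*-(g(0)+\sigma)I,\qquad S=HH^* .
\]
The lower triangular part of $F+\sigma I$ is $G$. The symbol of $F$ is
$b+a(2\operatorname{Re}\phi-\omega)$, which lies in $[b,\kappa/2]$ by
\eqref{poisson}. Also $\|H\|\le\max|h|$ and $\|H^{-1}\|\le\max|1/h|$. Hence
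$2I\preceq S\preceq F\preceq\frac\kappa2I$. With $R=(F-S)^{1/2}$, define
\[
 M=\begin{bmatrix}\frac\kappa2I&\sqrt{\kappa/2}\,R\\[2pt]
 \sqrt{\kappa/2}\,R&F\end{bmatrix}.
\]
The Schur complement of the leading block is $S$, so $M$ is positive definite.
The diagonal blocks of $M^{-1}$ are $\frac2\kappa(I+RS^{-1}R)$ and $S^{-1}$, and
both are at most $\frac12I$. The norm of a positive definite matrix is at most
the sum of the norms of its two diagonal blocks. So the spectrum of $M$ lies in
$[1,\kappa]$.

For $0\le k<d$, put
\[
 \hat r_k=\sum_{j=k}^{d-1}q^jHp_j=\frac{\sqrt2\,q^k}{m_-}Gp_k,\qquad
 e_k=M^{-1}\begin{bmatrix}0\\ \hat r_k\end{bmatrix},\qquad
 \WW_k=\mathbb C^d\oplus\spans\{p_j:j<k\}.
\]
The first sum telescopes because $Hp_j=\sqrt2\,G(p_j-qp_{j+1})/m_-$, with
$p_d=0$. We check \eqref{model}. Since $G$ is lower triangular,
$Me_k\perp\WW_k$. The second block of $e_k-e_0$ is $-\sum_{j<k}q^jH^{-*}p_j$,
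and $H^{-*}$ is upper triangular, so $e_k-e_0\in\WW_k$. Since $Gp_k$ is the
lower part of $(F+\sigma I)p_k$, the correction $\hat t_k$ is a nonzero
multiple of $[0;p_k]$. Thus these are the model iterates, and
\[
 e_k^*Me_k=\hat r_k^*S^{-1}\hat r_k=\sum_{j=k}^{d-1}q^{2j}.
\]
For large $d$, this exceeds $\frac34q^{2k}e_0^*Me_0$ for all $k\le N$.
Lemma~\ref{lem:lin} gives \eqref{lower} for all small $\eta$. Finally,
$A=\diag\{0,M,1,\kappa\}$ is normalized, and the two appended coordinates never
enter the iteration.
\end{proof}

\begin{remark}
For $\sigma>0$, the next subspace of standard JD contains
$(A+\sigma I)^{-1}\tilde x_k$. By the sharp bound for inverse iteration
\cite{KN}, the quantity $\theta_k/(1-\theta_k)$ then contracts by at least the
factor $(\sigma/s)^2$. So JD needs $\mathcal O(s)$ steps per digit from any
initial subspace with $\theta_0\le1/2$, whatever $\kappa$ is, and this bound
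improves as the shift approaches $\lambda_1$. Full projection reverses the
trend. For $\sigma=\mathcal O(1)$, its worst case is of the order $\kappa$ of
steepest descent, against $\sqrt\kappa$ for the Lanczos method, which solves no
linear systems at all.
\end{remark}

\section{Prescribed convergence curves}\label{sec:4}
The examples in Theorem~\ref{thm:shift} have large initial subspaces, whereas
a one-dimensional initial subspace gives JD itself. For Ritz shifts, we now
show that dimension two already produces the worst case, up to a constant.

\begin{theorem}\label{thm:curve}
Let $L\ge1$, and let $1=\delta_0>\delta_1>\dots>\delta_N=0$ satisfy
\begin{equation}\label{admissible}
 \delta_k\le(1-1/L)\,\delta_{k-1},\qquad k=1,\dots,N .
\end{equation}
There exist a real symmetric $A$ of order $N+2$ with $\kappa\le2^{24}L$ and a
two-dimensional $\XX_0$ such that JD-V($+\infty$) with Ritz shifts gives
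\[
 \theta_k-\lambda_1=\delta_k\,(\theta_0-\lambda_1),\qquad k=0,\dots,N .
\]
Given $\varepsilon>0$, they can be chosen so that
$0<\theta_0-\lambda_1<\varepsilon(\lambda_2-\lambda_1)$ and
$\XX_0=\spans\{x,\tilde t\}$, where $\tilde t\perp x$ solves the standard JD
correction equation at a unit vector $x$, with the Ritz shift, to a relative
residual less than $\varepsilon$.
\end{theorem}

Conversely, by Theorem~\ref{thm:one}, every run with Ritz shifts and
$\theta_0-\lambda_1\le(\lambda_2-\lambda_1)/4$ obeys \eqref{admissible} with
$L=2\kappa$. The bound on $\kappa$ is therefore of optimal order.

\subsection{A family of model problems}
Let $c_j,a_j,b_j$, $j=1,\dots,N$, be positive numbers with
\begin{equation}\label{abc}
 1/a_j+1/b_j=c_j^2 .
\end{equation}
Put $b_0=d_0=0$, $\gamma_j=\sqrt{a_j+b_j}$ and $d_j=\sqrt{a_j+b_{j-1}}$, and note
that $\sqrt{a_jb_j}/\gamma_j=1/c_j$. In $\mathbb R^{N+1}$, starting from
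$v_0=p_0$ and $g_0=0$, define
\begin{equation}\label{rot}
\begin{gathered}
 f_j=\frac{\sqrt{b_j}\,p_j+\sqrt{a_j}\,v_{j-1}}{\gamma_j},\qquad
 g_j=\frac{-\sqrt{a_j}\,p_j+\sqrt{b_j}\,v_{j-1}}{\gamma_j},\\
 v_j=\frac{\sqrt{a_j}\,f_j+\sqrt{b_{j-1}}\,g_{j-1}}{d_j}.
\end{gathered}
\end{equation}
These are plane rotations. By induction, $v_j$ and $g_j$ are orthonormal vectors
in $\spans\{p_0,\dots,p_j\}$ for $j\ge1$, and
$\langle v_j,p_j\rangle=1/(c_jd_j)$. For positive weights $m_0,\dots,m_N$, the
matrix $V=[m_0v_0,\dots,m_Nv_N]$ is thus upper triangular and nonsingular.
Write $h_k=\sum_{j\ge k}c_jp_j$ for $k=1,\dots,N+1$.

\begin{lemma}\label{lem:rot}
For $M=V^TV$, $\sigma=0$, $\WW_0=\spans\{p_0\}$ and $e_0=V^{-1}h_1$, the model
\eqref{model} gives $e_k^TMe_k=\sum_{j>k}c_j^2$ for $k=0,\dots,N$. Moreover,
\begin{equation}\label{inverse}
 \frac{p_j}{c_j}=d_jv_j+\frac{b_j}{\gamma_j}v_{j-1}
 +\sum_{i=0}^{j-1}(d_i-\gamma_{i+1})v_i,\qquad j=1,\dots,N .
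\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge1$ and let $z=v_k-d_kh_k$. We claim that
\begin{equation}\label{key}
 \langle z,v_j\rangle=0,\qquad\langle z,g_j\rangle=d_k/\sqrt{b_j},
 \qquad j=k,\dots,N .
\end{equation}
For $j=k$, this follows from $\langle h_k,v_k\rangle=1/d_k$ and
$\langle h_k,g_k\rangle=-1/\sqrt{b_k}$. For $j>k$, we have
$\langle z,p_j\rangle=-d_kc_j$. The induction hypothesis and \eqref{rot} give
$\langle z,f_j\rangle=-d_k/\sqrt{a_j}$ and $\langle z,g_j\rangle=d_k/\sqrt{b_j}$,
and then $\langle z,v_j\rangle=(-d_k+d_k)/d_j=0$.

Now put $\WW_k=\spans\{p_0,\dots,p_k\}$ and $e_k=V^{-1}h_{k+1}$. Then
$e_k-e_0\in\WW_k$. The $j$th entry of $Me_k$ is $m_j\langle v_j,h_{k+1}\rangle$.
It vanishes for $j\le k$, and by \eqref{key} it equals
$M_{j,k+1}/(m_{k+1}d_{k+1})$ for $j>k$. Hence \eqref{model} holds with
$\hat t_k=-p_{k+1}/(m_{k+1}d_{k+1})$, and $e_k^TMe_k=\|h_{k+1}\|^2$.

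Finally, \eqref{rot} gives
\[
 d_iv_i=\frac{p_i}{c_i}+\frac{a_i}{\gamma_i}v_{i-1}
 -\frac{p_{i-1}}{c_{i-1}}+\frac{b_{i-1}}{\gamma_{i-1}}v_{i-2},
\]
where the last two terms are absent for $i=1$. Summing over $i\le j$ proves
\eqref{inverse}.
\end{proof}

\subsection{Control of the condition number}
It remains to choose the free parameters. We make $d_i=\gamma_{i+1}$ for most
$i$, which keeps $V^{-1}$ bounded. Occasionally we interchange the sizes of
$a_j$ and $b_j$, which makes distant columns of $V$ nearly orthogonal.

\begin{lemma}\label{lem:cond}
Let $c_j^2=\delta_{j-1}-\delta_j$ with the $\delta_j$ of
Theorem~\ref{thm:curve}. The parameters can be chosen so that
$\|M\|\|M^{-1}\|\le816\cdot2^{14}L$. The choice extends continuously, with
\eqref{abc} preserved, to all $(c_1,\dots,c_N)$ near the given one.
\end{lemma}

\begin{proof}
\emph{Choice of parameters.} Put $\Gamma=2^{14}L$ and
\[
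 \nu_j=\lfloor\log_{64}(1/\delta_{j-1})\rfloor,\qquad
 E_j=256L\cdot64^{\nu_j+1},\qquad j=1,\dots,N .
\]
By \eqref{admissible}, $c_j^2\ge\delta_{j-1}/L$, so
\begin{equation}\label{E}
 256<E_jc_j^2\le E_j\delta_{j-1}\le\Gamma .
\end{equation}
Split $1,\dots,N$ into maximal blocks on which $E_j$ is constant, number them
$1,2,\dots$, and let $\{0\}$ be block $0$. From one block to the next, $E_j$
grows by a factor of at least $64$. Call the last index of each of the blocks
$3,6,9,\dots$ \emph{exceptional}.

Recursively, set $\gamma_j^2=E_j-b_{j-1}$, and let $a_j,b_j$ be the roots of
\[
 X^2-\gamma_j^2X+\gamma_j^2/c_j^2=0,
\]
with $b_j$ the larger root if $j$ is exceptional and the smaller one otherwise.
We verify by induction that $E_j/2\le\gamma_j^2\le E_j$. Given this,
$c_j^2\gamma_j^2>128$, so the roots are positive and distinct and satisfy
\eqref{abc}. Moreover,
\begin{equation}\label{roots}
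 \max\{a_j,b_j\}\ge\gamma_j^2/2,\qquad
 \min\{a_j,b_j\}\le2/c_j^2\le\gamma_j^2/64 .
\end{equation}
For $j<N$, it follows that $b_j\le E_j/64$ if $j$ is not exceptional, and
$b_j\le E_j\le E_{j+1}/64$ if it is. This completes the induction. Note that
\begin{equation}\label{dgamma}
 d_j^2=E_j-b_j,\qquad\gamma_{j+1}^2=E_{j+1}-b_j .
\end{equation}

Call $j$ \emph{heavy} if it is one of the last two indices of its block; this
includes $j=0$. Set $m_j^2=\Gamma$ for heavy $j$, and $m_j^2=c_j^2E_j$ otherwise.
By \eqref{E}, $m_j^2\ge c_j^2E_j$ for all $j\ge1$, and the sum of $m_j^2$ over
any block is at most $3\Gamma$. Keeping $E_j$, $m_j$ and the choice of roots
fixed gives the continuous extension.

\emph{Bound for $M^{-1}$.} The three terms of \eqref{inverse} split $V^{-1}$
as $U_1+U_2+U_3$. The matrix $U_1$ is diagonal, with entries $1/m_0$ and
$c_jd_j/m_j$, all at most $1$.

The matrix $U_2$ has the superdiagonal entries $c_jb_j/(\gamma_jm_{j-1})$ and no
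others. If $j-1$ is heavy, such an entry is at most
$c_j\gamma_j/\sqrt\Gamma\le1$. Otherwise $j$ is in the same block as $j-1$ and is
not exceptional. By \eqref{E} and \eqref{roots}, the entry is then at most
$2\sqrt2/(c_jc_{j-1}E_j)<1$.

For $i<N$, row $i$ of $U_3$ is $(d_i-\gamma_{i+1})h_{i+1}^T/m_i$. By
\eqref{dgamma}, it vanishes unless $i$ ends a block. In that case
$0\le d_i\le\gamma_{i+1}$, and the row has norm at most
$(E_{i+1}\delta_i/\Gamma)^{1/2}\le1$. If $i<i'<N$ end blocks whose numbers differ
by $l$, the cosine of the angle between $h_{i+1}$ and $h_{i'+1}$ is
$(\delta_{i'}/\delta_i)^{1/2}\le8^{1-l}$. The absolute row sums of $U_3U_3^T$ are
therefore at most $1+16/7<4$. Altogether $\|V^{-1}\|\le4$, so $\|M^{-1}\|\le16$.

\emph{Bound for $M$.} Fix $k$. For $i\ge k$, put $\xi_i=\langle v_k,v_i\rangle$,
$\zeta_i=\langle v_k,g_i\rangle$ and $n_i=(\xi_i^2+\zeta_i^2)^{1/2}$. Then
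$n_k=1$. For $i>k$, we have $v_k\perp p_i$, and \eqref{rot} gives
$n_i\le n_{i-1}$ and
\[
 \xi_i=\frac{a_i}{\gamma_id_i}\xi_{i-1}+\frac{\sqrt{b_{i-1}}}{d_i}\zeta_{i-1},
 \qquad\zeta_i=\frac{\sqrt{b_i}}{\gamma_i}\xi_{i-1}.
\]
Let $j$ be exceptional with $k+2\le j<N$. Its neighbors are not exceptional, so
\eqref{roots} yields
\[
 |\zeta_{j-1}|\le\tfrac18n_{j-2},\qquad
 |\xi_j|\le\tfrac18|\xi_{j-1}|+|\zeta_{j-1}|\le\tfrac14n_{j-2},\qquad
 \frac{b_j}{d_{j+1}^2}\le\frac{E_j}{E_{j+1}/4}\le\frac1{16}.
\]
Consequently,
\[
 n_{j+1}\le|\xi_j|+\tfrac14|\zeta_j|\le\tfrac12n_{j-2}.
\]
Exceptional indices are at least three apart, so these reductions multiply.

If $k$ lies in block $\beta$ and $i$ in block $\beta+l$, each multiple of three
in $[\beta+2,\beta+l-1]$ supplies one reduction. Hence
\[
 |\langle v_k,v_i\rangle|\le\varrho_l:=\min\{1,2^{-(|l|-4)/3}\},
 \qquad\sum_{l\in\mathbb Z}\varrho_l<17 .
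\]
Partition any $u\in\mathbb R^{N+1}$ into blocks $u^{(\beta)}$. By the
Cauchy--Schwarz inequality within each block,
\[
 u^TMu\le3\Gamma\sum_{\beta,\beta'}\varrho_{\beta-\beta'}
 \|u^{(\beta)}\|\|u^{(\beta')}\|\le51\Gamma\|u\|^2 .
\]
Thus $\|M\|\|M^{-1}\|\le816\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $\mathcal B$ be a small closed ball about
$\delta=(\delta_0,\dots,\delta_{N-1})$. For $\delta'\in\mathcal B$, with
$\delta_N'=0$, Lemmas~\ref{lem:rot} and \ref{lem:cond} provide $M$ and $e_0$ that
depend continuously on $\delta'$. They satisfy $e_k^TMe_k=\delta_k'$ and, if
$\mathcal B$ is small enough, $\|M\|\|M^{-1}\|\le2^{24}L$. Run JD-V($+\infty$) as
in Lemma~\ref{lem:lin} with Ritz shifts, and put
\[
 \Phi_\eta(\delta')=\eta^{-2}(\theta_0,\dots,\theta_{N-1}).
\]
By that lemma and compactness, $\Phi_\eta$ tends to the identity uniformly on
$\mathcal B$. For small $\eta$, we thus have $0<\theta_k<\lambda_2/2$ for $k<N$.
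The Ritz values $\theta_k$ are then simple and the equations \eqref{corr} are
definite with $r_k\ne0$, so $\Phi_\eta$ is continuous.

For small $\eta$, the map $\delta'\mapsto\delta'+\delta-\Phi_\eta(\delta')$ sends
$\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which
$\theta_k=\eta^2\delta_k$ for $k<N$. Also $\theta_N=0$, since $\XX_N$ is the whole
space.

Here $\XX_0=\spans\{y_\eta,p_0\}$. Put
\[
 x=\frac{y_\eta+\sqrt\eta\,p_0}{\|y_\eta+\sqrt\eta\,p_0\|},\qquad
 \tilde t=\frac{y_\eta}{x^*y_\eta}-x .
\]
Then $\tilde t\perp x$ and $\spans\{x,\tilde t\}=\XX_0$. Uniformly on
$\mathcal B$, we have $\theta=x^*Ax=\mathcal O(\eta)$, and $r=Ax-\theta x$ has
norm $\sqrt\eta\,\|Mp_0\|+\mathcal O(\eta)$. The inner residual is
\[
 (I-xx^*)(A-\theta I)\tilde t+r
 =\frac{(I-xx^*)(A-\theta I)y_\eta}{x^*y_\eta}=\mathcal O(\eta).
\]
Its relative size is $\mathcal O(\sqrt\eta)$, and it suffices to take $\eta$
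small.
\end{proof}

The vector $\tilde t$ passes any prescribed relative residual test. We do not
claim that it is the iterate of a particular inner solver.

\subsection{JD-V with finite thresholds}
\begin{corollary}\label{cor}
Let $\epsilon_1,\epsilon_2>0$, and take any example from
Theorem~\ref{thm:shift}\textup{(ii)} or Theorem~\ref{thm:curve}, with
$\lambda_1=0$. For all small $\zeta>0$, JD-V with the rule \eqref{select},
applied to $\widehat A=\diag\{\zeta A,1\}$ with the same initial subspace and
the shifts scaled by $\zeta$, produces the Ritz values $\zeta\theta_k$.
\end{corollary}

\begin{proof}
Choose $\zeta(\lambda_n+\sigma)\le\min\{\epsilon_1,\epsilon_2,1\}$, with
$\sigma=0$ for Ritz shifts. The last coordinate never enters the iteration. All
Ritz values lie in $[0,\zeta\lambda_n]$, all residual norms are at most
$\zeta\lambda_n$, and $\|\widehat A\|_1\ge1$. So every Ritz pair passes
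\eqref{select}, and JD-V coincides with JD-V($+\infty$).
\end{proof}

\begin{remark}
In Corollary~\ref{cor}, $\kappa$ is the width of the cluster divided by its
first gap. The cluster is arbitrarily well separated, and the search subspace
lies exactly in its invariant subspace. However, the cluster has more
eigenvalues than there are Ritz vectors until the end of the run, so there is
no conflict with the MINRES bounds of \cite{Huang}. The corollary shows that no
fixed positive thresholds in \eqref{select} ensure that JD-V reduces the error
at a rate comparable to that of JD.
\end{remark}

\section{An explicit example}\label{sec:5}
The constants above have not been optimized. The effect is already present for
moderate $\kappa$. In Lemma~\ref{lem:rot}, take $N\ge3$, $c_j=1$, $a_j=b_j=2$,
$m_0=m_1=\sqrt N$, and $m_j=1$ for $j\ge2$. By \eqref{inverse}, the first two rows
of $U=V^{-1}$ are
\[
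 N^{-1/2}(1,-1,-2,\dots,-2),\qquad
 N^{-1/2}(0,\sqrt2,\sqrt2-1,\sqrt2-2,\dots,\sqrt2-2).
\]
The other rows have $2$ on the diagonal, $1$ on the superdiagonal and zeros
elsewhere. Let $M=(UU^T)^{-1}$, $A=\diag\{0,M\}$ and $e_0=U(0,1,\dots,1)^T$.

The first two rows of $U$ have squared norms at most $4$ and $1$. The remaining
rows form a matrix with singular values in $[1,3]$. Hence $\|M^{-1}\|\le14$ and,
by interlacing, all but at most two eigenvalues of $M$ lie in $[1/14,1]$. Since
$\|M\|\le\operatorname{tr}M<3N$, we have $\kappa\le42N$.

Start from $\XX_0=\spans\{x_1+\eta e_0,p_0\}$ with $\eta$ small. Three methods
compare as follows.
\begin{itemize}
\item One step of standard JD with the Ritz shift gives an error
$\mathcal O(\theta_0^3)$ \cite[Chapter 4]{Parlett}.
\item After $k\ge2$ steps from $\tilde x_0$, the Lanczos error is at most
$2\theta_0/T_{k-2}^2(15/13)\le2^{5-k}\theta_0$. To see this, multiply the
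Chebyshev polynomial for $[1/14,1]$ by a factor $1-x/\lambda$ for each
eigenvalue $\lambda>1$.
\item For JD-V($+\infty$) with Ritz shifts, Lemmas~\ref{lem:lin} and
\ref{lem:rot} give
\[
 \lim_{\eta\to0}\frac{\theta_k}{\theta_0}=1-\frac kN,\qquad k=0,\dots,N .
\]
\end{itemize}
So about $N/2$ exact solves achieve what six Lanczos steps achieve for every
$N$. By Theorem~\ref{thm:one}, this convergence curve requires
$\kappa\ge(16-o(1))N$ as $N\to\infty$. The example is thus asymptotically within
a factor of three of the smallest possible $\kappa$.

\section{Conclusions}\label{sec:6}
We have determined, up to absolute constants, the worst-case outer convergence
of the unrestarted, fully projected JD method for a simple smallest eigenvalue,
with exact solves and an initial error of at most half the gap. For fixed
shifts with $0\le\sigma\le\kappa$ and large $\kappa$, it takes of the order of
$\kappa\ln(2+\sigma)/\sqrt{1+\sigma}$ iterations per digit. For Ritz shifts and
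small initial errors, the attainable finite convergence curves are described,
up to a constant, by the steepest descent inequality alone. The equivalence
with standard JD for a single initial vector is therefore unstable under an
arbitrarily small relative error in one solve.

These are worst-case statements, and we report no numerical experiments. The
examples use small initial errors whose admissible size we have not quantified.
We have not treated interior eigenvalues, and we do not know whether the lower
bound in Theorem~\ref{thm:shift} holds for large $\sigma$ with initial subspaces
of bounded dimension.

\end{document}
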